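# Locating up to five obnoxious facilities in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ weighted demand points and a convex polygon $S$ with $O(n)$ vertices, and seek $k$ facilities in $S$ that are as far as possible from the demand points and from each other. For Euclidean distances and $k\le5$ we give an exact $O(n\,\mathrm{polylog}\,n)$ algorithm, provided that the weights on the pairs of new facilities are equal or sufficiently close to equal. Six facilities with nearly equal pair weights, and seven with equal pair weights, are 3SUM-hard. The same algorithm selects $k\le5$ maximally separated points from a planar set, and packs $k\le5$ largest equal discs in a polygon with holes. We also locate three facilities under the rectilinear distance in near-linear time, when $S$ is convex or the pair weights satisfy the triangle inequality.

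*Keywords:* Obnoxious facilities; Maximin criteria; Dispersion; Disc packing; Parametric search

## 1. Introduction

Two obnoxious facilities can be placed in a region exactly when its diameter is large enough. Tamir [14] used this fact to solve the planar two-facility maximin problem in near-linear time. He asked what happens for three, or any fixed number of facilities, and conjectured a subquadratic bound for three facilities under the rectilinear distance. The difficulty is that the distance constraints between three or more facilities form cycles, so the convex hull of the region no longer determines the answer.

The input consists of a compact polygonal set $S\subset R^2$ with $O(n)$ vertices, demand points $p_1,\dots,p_n$ with weights $w_i\ge0$, and pair weights $a_{u,v}=a_{v,u}\ge0$, which we call *separations*. The *$k$-obnoxious facility problem* is

$$\max L$$

subject to

$$d(x_v,p_i)\ge w_iL,\qquad i=1,\dots,n,\quad v=1,\dots,k,$$

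$$d(x_u,x_v)\ge a_{u,v}L,\qquad 1\le u<v\le k,$$

$$x_v\in S,\qquad v=1,\dots,k.$$

The distance $d$ is Euclidean, except in Section 5. We write $\tilde O(n)$ for $n\log^{O(1)}n$.

### 1.1. Previous and related results

For $k=2$, Tamir [14] obtained $O(n\log^4n)$ time in the Euclidean case with convex $S$, and $O(n\log^3n)$ time in the rectilinear case with general $S$. Katz et al. [10] considered a rectangle $S$, rectilinear distances and one prescribed separation. Their feasibility test takes $O(n\log n)$ time for $k=3$ and $O(n^{k-2}\log n)$ time for $k\ge4$. We know of no earlier subquadratic algorithm for three Euclidean facilities.

The closest Euclidean results concern *$k$-dispersion*, where $k$ of $n$ given points are selected so as to maximize their smallest mutual distance. Agarwal et al. [1] gave $O(n^{4/3}\mathrm{polylog}\,n)$ algorithms for $k=3,4$, and an $n^{O(\sqrt k)}$ algorithm for general $k$. (See also [9].) Tkachenko and Wang [15] reached near-linear time for $k=3$ when the points are in convex position. Related selection problems, for discs of arbitrary radii and for boxes, are studied in [16] and [7].

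Two largest equal discs can be packed in near-linear time in a simple polygon [4] and in a polygon with holes [6].

Our lower bounds are reductions from 3SUM: given three sets of $n$ integers, decide whether one can pick an element from each with sum zero. Blank et al. [5] gave a reduction in a similar spirit for the planar 6-center problem. 3SUM is now known to be solvable in truly subquadratic time [3], but the best exponent that we know of is about $1.92$ [18].

### 1.2. Our results

We prove that there is an absolute constant $\varepsilon_0>0$ with the following property. If $S$ is convex, $k\le5$ and all separations lie in $[1,1+\varepsilon_0]$, then the Euclidean problem can be solved in deterministic $\tilde O(n)$ time (Theorem 3.8). The demand weights are arbitrary, and equal separations are included.

In this model five is the limit, unless 3SUM has a near-linear algorithm. The problem is 3SUM-hard for $k=6$ with separations in $[1,1+\varepsilon]$, for every $\varepsilon>0$. It is also 3SUM-hard for each fixed $k\ge7$ with equal separations (Theorem 4.2). We do not settle $k=6$ with exactly equal separations.

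For $k\le5$ the algorithm also solves, in $\tilde O(n)$ time, $k$-dispersion for arbitrary planar point sets and the packing of $k$ largest equal discs in a polygon with holes (Corollary 3.9). This lowers the exponent $4/3$ of [1] to $1$, and extends the result to five points.

Finally, we prove Tamir's rectilinear conjecture, with an $\tilde O(n)$ bound, when $S$ is convex or the separations satisfy the triangle inequality (Theorem 5.1).

The main idea is Lemma 3.4. If the neighbors of a facility all lie on one side of it, the facility may be replaced by several copies, one for each neighbor. The copies need not coincide. They only have to appear in the correct order along a fixed axis. This turns a cycle of distance constraints into a sequence of monotone relations between real numbers.

### 1.3. Definitions and the model of computation

As in [14], let

$$Q(L)=\{x: d(x,p_i)\ge w_iL,\ i=1,\dots,n\},\qquad S(L)=S\cap Q(L).$$

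The feasible values of $L$ form an interval $[0,L^*]$. We assume that $L^*$ is finite.

We work on a real RAM. A number, set or function is *elementary* if it is defined by a first-order formula over the reals of bounded length, whose parameters are $L$ and boundedly many input numbers. We represent it by this formula. An elementary subset of $R$ consists of $O(1)$ intervals. (Intervals may be open, closed, half-open or single points.) By quantifier elimination, an elementary statement can be tested in $O(1)$ time.

A procedure is *fast* if it takes $\tilde O(n)$ time, inspects the real data only through elementary tests, and makes these tests in $\log^{O(1)}n$ rounds, where the tests of a round are determined by the outcomes of earlier rounds. Sorting, merging and simultaneous binary searches are fast.

By Megiddo's method [11], a fast feasibility test yields $L^*$ in $\tilde O(n)$ time. We maintain an interval $[L',L'')$ containing $L^*$. In each round we run a binary search, calling the feasibility test, over the $\tilde O(n)$ values of $L$ at which an outcome can change. At the end the answer is constant on $(L',L'')$, so $L^*=L'$. It therefore suffices to construct fast feasibility tests. When describing them we scale the plane so that $L=1$.

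## 2. Envelopes, intersections and feasible regions

A unit vector $e$ defines coordinates $(t,h)$, in which $e$ points up and the abscissa $t$ increases to the right. A *column* of a set is its intersection with a vertical line.

A set is *piecewise elementary for $e$*, of *size* $N$, if the $t$-axis is divided into $N$ intervals over each of which the set is elementary. This notion is the same for $e$ and $-e$. Two such sets are intersected by merging their breakpoints.

A subset of a closed disc $W$ is *upward* if, with each of its points, it contains all points of $W$ vertically above that point.

**Lemma 2.1.** *The union of $N$ elementary upward subsets of $W$ is piecewise elementary of size $\tilde O(N)$, and over each interval it coincides with one of the given sets. It can be computed in $\tilde O(N)$ time and polylogarithmically many rounds.*

**Proof.** At each $t$ the columns are nested. Call the set with the largest column the winner, breaking ties by index. Between two given sets the winner changes $O(1)$ times. Hence the overall winners form a Davenport–Schinzel sequence of bounded order, whose length is $O(N\log N)$ [12]. Each breakpoint is determined by two of the sets. We compute the union by halving the family and merging. □

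The next lemma is a form of the hereditary segment tree method [8].

**Lemma 2.2.** *Given $\tilde O(n)$ pairwise disjoint red sets and $\tilde O(n)$ pairwise disjoint blue sets, all bounded and elementary, there is a fast test of whether a red set meets a blue set.*

**Proof.** By cylindrical decomposition, cut each set into $O(1)$ cells. Each cell lies over an interval and is the graph of a continuous function or the open band between two such graphs. Store the cells in a segment tree according to these intervals. A cell *visits* the nodes where it is stored and their ancestors, $O(\log n)$ nodes in all. If two cells meet, then one of them is stored at a node that the other visits, and they meet in the vertical slab of that node.

The cells of one color stored at a node span its slab and are vertically ordered. A visiting cell of the other color, clipped to the slab, is connected. So it meets a given stored cell, or lies entirely above it, or lies entirely below it. One binary search per visit is therefore enough. □

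A *frame* is a point, or the relative interior of a segment or of a convex polygon with $O(1)$ sides. A *tile* is a frame with $O(1)$ open discs removed. A *tiled set* is a compact union of $O(n)$ elementary tiles whose frames are pairwise disjoint. Its intersection with a closed square is again tiled.

A point of a tile is a *corner* if it is the whole frame, if the frame is a segment and the point is on one of the tile's circles, or if the point is on two distinct circles of the tile. A tile has $O(1)$ corners. Each of its other points is the midpoint of a short segment contained in the tile. Consequently:

(C) *If $A$ is tiled, every extreme point of its convex hull is a corner. If $H$ is a closed halfplane, every extreme point of the convex hull of $A\cap H$ is a corner of $A$ or lies on $\partial H$.*

We will combine (C) with the fact that the largest distance from a point to a compact set is attained at an extreme point of its convex hull.

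**Lemma 2.3.** *The following sets are tiled, and their tiles can be found by a fast procedure:*

(a) *$S(L)$, when $S$ is convex;*

(b) *a set of $n$ points;*

(c) *the set of centers of discs of diameter $L$ contained in a given polygon with $n$ vertices, possibly with holes.*

**Proof.** For (a), a point $x$ is in $Q(L)$ exactly when $\min_i\,(d(x,p_i)^2-w_i^2L^2)\ge0$. Subdivide $S$ according to the minimizing index. This power diagram is the projection of the lower boundary of an intersection of $O(n)$ halfspaces in $R^3$, where each side of $S$ gives a vertical halfspace. It has size $O(n)$, and a parallel convex hull algorithm [2] constructs it fast. Triangulate it. On each vertex, open edge and open triangle, only one disc has to be removed.

Part (b) is immediate.

For (c), compute the Voronoi diagram of the edges and vertices of the polygon [17]. This does not depend on $L$. Join each Voronoi vertex in the polygon to its nearest boundary points. This produces $O(n)$ faces with $O(1)$ straight sides, and in each face a nearest boundary point lies on one of two fixed edges. The open $L/2$-neighborhood of an edge is the union of an open rectangle and two open discs. Triangulate the faces and cut them along the sides of the rectangles. Then discard the frames inside the rectangles and remove the discs. □

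## 3. A parametric algorithm for the Euclidean case when $k\le5$

Let $F$ be a tiled set. Positions for facilities $u$ and $v$ are called *far* if their distance is at least $a_{u,v}$. We must decide whether $F$ contains $k$ pairwise far positions.

### 3.1. Reduction to small neighborhoods

A *configuration* is a tuple $c=(c_1,\dots,c_k)$ of points at mutual distances at least 1. Sections 3.2–3.6 prove the following local statement.

**Proposition 3.1.** *For every configuration $c$ with $k\le5$ there is $\delta=\delta(c)\in(0,1)$ with the following property. Let $W_v$ be the closed disc of radius $\delta$ about $c_v$. Given separations in $[1,1+\delta]$ and tiled sets $A_v$ with frames in $W_v$, a fast procedure decides whether there are pairwise far points $x_v\in A_v$.*

We first explain why this suffices. The configurations of at most five points within distance 15 of the origin form a compact set. Cover it by finitely many neighborhoods of the form

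$$\{x: d(x_v,c_v)<\delta(c)/2\ \text{ for all } v\},$$

and let $\varepsilon_0$ be the smallest of the numbers $\delta(c)/2$ that occur. This finite list of configurations does not depend on the input.

Suppose that the separations lie in $[1,1+\varepsilon_0]$. Greedily choose points of $F$ at mutual distances at least 2. If we find $k$ of them, we are done. Otherwise fewer than $k$ discs of radius 2 cover $F$, and so do $O(1)$ squares of diameter $\varepsilon_0$. We try every assignment of squares to facilities.

For a given assignment, link two facilities if their squares are within distance 2. The connected components can be treated independently. Translate a component so that one of its squares contains the origin. If the component has a solution, that solution lies in one of the listed neighborhoods, and so its squares lie in the corresponding discs $W_v$. We therefore look for a listed $c$ whose discs contain the squares. If there is none, we reject the assignment. Otherwise we apply Proposition 3.1 to the intersections of $F$ with the squares.

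### 3.2. The contact graph

Fix $c$. Its *contact graph* $G$ has an edge $uv$ when $d(c_u,c_v)=1$. We will impose finitely many conditions on $\delta$, each of which holds when $\delta$ is small enough. The first is that nonadjacent facilities are always far.

Suppose that $uv$ is an edge and that $c_u$ is strictly lower than $c_v$ for a chosen direction $e$. For $q\in W_u$, let $h=\gamma_q(t)$ be the upper half of the circle of radius $a_{u,v}$ about $q$. For small $\delta$,

$$\{x\in W_v: x\text{ is far from }q\}=\{(t,h)\in W_v: h\ge\gamma_q(t)\}.\tag{1}$$

In particular, this set is upward. For $q,q'\in W_u$, the difference $\gamma_q-\gamma_{q'}$ is increasing, constant or decreasing according as $t(q)$ is greater than, equal to or less than $t(q')$.

If some $A_v$ is empty, we reject. Otherwise an isolated vertex can be deleted. The following lemma lets us delete a vertex $u$ whose only neighbor is $v$.

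**Lemma 3.2.** *If $uv$ is an edge, the set of points of $A_v$ that are far from some point of $A_u$ is tiled, and can be found by a fast procedure.*

**Proof.** Take $e=c_v-c_u$. By (C) and (1), the set is $A_v\cap\{h\ge g(t)\}$, where $g$ is the minimum of $\gamma_q$ over the corners $q$ of $A_u$. The function $g$ is concave. It has $O(n)$ arcs, because two distinct curves $\gamma_q$ meet at most once.

By concavity, the graph of $g$ meets each frame of $A_v$ in $O(1)$ connected parts, which are found by binary search. Cut the frame vertically at the ends of these parts and at the breakpoints of $g$ on them. Each new frame either misses the graph, and is kept or discarded, or has a single arc of $g$ over it, and loses one more disc. Since the frames are disjoint, each breakpoint is used at most once. Thus there are $O(n)$ new tiles. □

We may now assume that $G$ is nonempty and that all its degrees are at least 2. We draw $G$ with straight edges on the points $c_v$. A *half wheel* consists of a center and four neighbors in the directions $0^\circ,60^\circ,120^\circ,180^\circ$, up to rotation.

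**Lemma 3.3.** *One of the following holds.*

(i) *$G$ is a strictly convex polygon, possibly with chords, all of them incident to one vertex $o$.*

(ii) *$G$ consists of two triangles with one common vertex $o$.*

(iii) *$G$ is a half wheel with center $o$.*

**Proof.** Since $G$ has at most five vertices, it is connected, and if it has a cut vertex then (ii) holds. A 2-connected graph on at most five vertices is Hamiltonian or contains $K_{2,3}$. The latter is impossible, since two unit circles have at most two common points. Edges do not cross, since two crossing unit segments have two endpoints at distance less than 1. Hence a Hamiltonian cycle is a simple polygon.

The interior angle at a vertex $v$ is the sum of the signed angles subtended at $c_v$ by the sides not incident to $v$. There are at most three such sides. Each is a shortest side of the triangle it forms with $c_v$, so it subtends at most $60^\circ$, with equality only for an equilateral triangle. Thus all interior angles are less than $180^\circ$, unless (iii) holds. Finally, noncrossing chords of a convex polygon with at most five vertices have a common endpoint. □

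### 3.3. Splitting a facility

**Lemma 3.4.** *Let $u_1,\dots,u_r$ be neighbors of $v$ such that $c_{u_1},\dots,c_{u_r}$ are strictly lower than $c_v$ and are numbered from left to right. For small $\delta$ the following holds. Suppose that $q_j\in W_{u_j}$ is far from $y_j\in W_v$ for each $j$, and that*

$$t(y_1)\le t(y_2)\le\dots\le t(y_r).$$

*Then one of the points $y_i$ is far from all of $q_1,\dots,q_r$.*

**Proof.** The unit circles about $c_{u_1},\dots,c_{u_r}$ pass through $c_v$ with strictly increasing slopes. So, for small $\delta$ and $j<j'$, the function $\gamma_{q_{j'}}-\gamma_{q_j}$ is increasing over the projection of $W_v$.

Let $\pi(i)$ be the least $j$ that maximizes $\gamma_{q_j}(t(y_i))$. Then $\pi$ is a nondecreasing map of $\{1,\dots,r\}$ into itself, and so it has a fixed point $i$. The point $y_i$ is on or above $\gamma_{q_i}$, which is the highest of the curves at $t(y_i)$. The claim follows from (1). □

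Let $o,v_1,\dots,v_m$ be the vertices, in clockwise order, of the polygon in case (i) or (iii), or of one of the triangles in case (ii). Here $m\le4$.

The angle at $v_i$ is less than $180^\circ$, so we can choose a direction $e_i$ in which $c_{v_i}$ is strictly higher than its neighbors. We call the corresponding $t$-axis *axis $i$*. From left to right, the neighbors of $v_i$ are its predecessor, then $o$ if there is a chord, and then its successor.

Let $y_i(t)$ be the highest point of $A_{v_i}$ with abscissa $t$, if there is one. Lemma 2.1, applied for $-e_i$ to the downward closures of the tiles, divides axis $i$ into $\tilde O(n)$ intervals on which $y_i$ is elementary. We call them the *pieces* of $y_i$. For $i<m$ define

$$R_i(s,t)\iff y_i(s')\text{ is far from }y_{i+1}(t')\text{ for some }s'\ge s,\ t'\le t.$$

This relation remains true when $s$ decreases or $t$ increases.

A *chain* for a point $x\in W_o$ is a sequence of reals $t_1,\dots,t_m$ such that

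- $R_i(t_i,t_{i+1})$ holds for all $i<m$, and
- $y_i(t_i)$ exists and is far from $x$ whenever $v_i$ is adjacent to $o$.

Let $\Omega$ be the set of points of $W_o$ that have a chain.

**Lemma 3.5.** *A point $x\in W_o$ is in $\Omega$ if and only if there are points $x_{v_i}\in A_{v_i}$ such that $x,x_{v_1},\dots,x_{v_m}$ are pairwise far.*

**Proof.** Given such points, move them one at a time to the tops of their columns. By (1) they remain pairwise far. Their abscissas form a chain.

Conversely, a chain supplies a separate far pair of points for each side and each chord. At $v_i$, the point supplied for the edge to $v_{i-1}$ has abscissa at most $t_i$. The point for the edge to $o$ has abscissa $t_i$, and the point for the edge to $v_{i+1}$ has abscissa at least $t_i$. Whichever of these edges are present, this is the order required in Lemma 3.4.

So the points at $v_1$ can all be replaced by one of them, and every edge still has a far pair. The points at the other vertices have not changed. Repeating this at $v_2,\dots,v_m$ leaves one point at each vertex. □

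### 3.4. Aligning the axes

We next divide the axes into blocks so that each $R_i$ is, for the most part, a comparison of block numbers.

**Lemma 3.6.** *A fast procedure finds $N=\tilde O(n)$ and partitions each axis $i$ into consecutive, possibly empty, elementary intervals $I_i^1,\dots,I_i^N$, on each of which $y_i$ is elementary. On $I_i^b\times I_{i+1}^{b'}$ the relation $R_i$ is true if $b<b'$, false if $b>b'$, and elementary if $b=b'$.*

**Proof.** By a *lower ray* we mean a downward closed subset of $R$. A *cut* is a tuple $(D_1,\dots,D_m)$ of lower rays such that, for each $i<m$,

$$s\in D_i,\ t\notin D_{i+1}\ \Longrightarrow\ R_i(s,t),$$

$$s\notin D_i,\ t\in D_{i+1}\ \Longrightarrow\ \text{not }R_i(s,t).$$

The componentwise union and intersection of two cuts are cuts. Moreover, any lower ray on any axis extends to a cut. To go forward from $D_i$, or backward from $D_{i+1}$, put respectively

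$$D_{i+1}=R\setminus\{t: R_i(s,t)\text{ for some }s\notin D_i\},$$

$$D_i=\{s: R_i(s,t)\text{ for some }t\in D_{i+1}\}.$$

In each case the second implication holds by definition, and the first by the monotonicity of $R_i$.

We show how to take the forward step for $\tilde O(n)$ elementary rays at once. The backward step is symmetric. Refine the pieces of $y_i$ by the given rays. For each resulting interval $J$, we want the first piece $J'$ of $y_{i+1}$ such that some point of $y_i(J)$ is far from some point of $y_{i+1}(J')$.

Build a balanced tree over the pieces of $y_{i+1}$. For each node, use (1) and Lemma 2.1 to compute the set of points of $W_{v_i}$ that are far from $y_{i+1}(t')$ for some $t'$ in a piece below that node. Send all the intervals $J$ down the tree together, going left whenever $y_i(J)$ meets the set of the left child. The intervals reaching a node are disjoint, so one merge handles all of them. Each level takes $\tilde O(n)$ time.

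Now consider

$$E_J=\{t: y_i(s)\text{ is far from }y_{i+1}(t')\text{ for some }s\in J,\ t'\le t\}.$$

This set is empty if $J'$ does not exist. Otherwise we may restrict $t'$ to $J'$, so $E_J$ is an elementary upper ray. The complement of $D_{i+1}$ is the largest $E_J$ with $J$ outside $D_i$. Sorting the rays $E_J$ and taking suffix maxima completes the step. An extension has at most three steps, so all its rays are elementary.

For each $i$ and each endpoint $\theta$ of a piece of $y_i$, extend both $(-\infty,\theta)$ and $(-\infty,\theta]$ to cuts. Add the cuts $(\emptyset,\dots,\emptyset)$ and $(R,\dots,R)$. Sort the resulting rays on each axis separately, keeping repetitions, as $D_i^0\subseteq\dots\subseteq D_i^N$. Then $(D_1^b,\dots,D_m^b)$ is still a cut: it is the intersection, over all choices of $b+1$ of the original cuts, of their union.

Put $I_i^b=D_i^b\setminus D_i^{b-1}$, and call $b$ the *block* of its points. The assertions for $b\ne b'$ follow from the definition of a cut. Suppose that $s$ and $t$ are both in block $b$, and that $s',t'$ witness $R_i(s,t)$. The block of $s'$ is at least $b$ and that of $t'$ is at most $b$. Since $R_i(s',t')$ holds, both are equal to $b$. So on this block $R_i$ is defined by one piece of $y_i$ and one piece of $y_{i+1}$, and is elementary. □

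### 3.5. Locating the last facility

Build a balanced binary tree over the blocks $1,\dots,N$. We identify a node $\nu$ with its set of blocks, and denote its left and right children by $\nu'$ and $\nu''$.

For $i\le j$, let $\Omega_{ij}(\nu)$ be the set of $x\in W_o$ for which there are $t_i,\dots,t_j$, with blocks in $\nu$, satisfying those conditions of a chain that involve only these variables. Thus $\Omega=\Omega_{1m}(\text{root})$, and $\Omega_{ij}(\nu)$ is elementary when $\nu$ is a leaf.

By Lemma 3.6 the blocks along a chain are nondecreasing, and a step from $\nu'$ to $\nu''$ is always allowed. Therefore

$$\Omega_{ij}(\nu)=\Omega_{ij}(\nu')\cup\Omega_{ij}(\nu'')\cup\bigcup_{l=i}^{j-1}\big(\Omega_{il}(\nu')\cap\Omega_{l+1,j}(\nu'')\big).\tag{2}$$

**Lemma 3.7.** *Suppose that $c_{v_i},\dots,c_{v_j}$ are strictly lower than $c_o$ in a direction $e$. Then each $\Omega_{ij}(\nu)$ is upward and piecewise elementary for $e$, of size $|\nu|\log^{O(1)}n$. A fast procedure computes all these sets.*

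**Proof.** The sets are upward by (1). For the rest we use induction on $j-i$. Expand the first two terms of (2) repeatedly. This expresses $\Omega_{ij}(\nu)$ as the union of the leaf sets and of the intersection terms at all nodes $\mu$ of the subtree of $\nu$.

By induction and merging, an intersection term at $\mu$ has size $|\mu|\log^{O(1)}n$. Each of its pieces is an elementary upward set. Since $\sum_\mu|\mu|=O(|\nu|\log n)$, one application of Lemma 2.1 gives $\Omega_{ij}(\nu)$. All nodes $\nu$ are treated simultaneously. The induction has at most four stages, so the defining formulas have bounded length. □

In case (i) of Lemma 3.3, choose $e$ so that $c_o$ is the unique highest vertex. Lemma 3.7 gives $\Omega$, and Lemma 2.2 tests whether its pieces meet the tiles of $A_o$. By Lemma 3.5 this decides feasibility.

In case (ii), some line through $c_o$ strictly separates the other vertices of one triangle from those of the other. Let $e$ and $-e$ be its normals. Lemma 3.7 gives the set $\Omega$ of one triangle for $e$, and that of the other for $-e$. We intersect the two sets by merging, and apply Lemma 2.2.

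### 3.6. The half wheel

In case (iii) we have $m=4$, and no direction puts all the neighbors below $c_o$. We will instead write $\Omega$ as the union of $O(\log n)$ families, each consisting of pairwise disjoint sets.

For $l=1,2,3$, choose a direction $e^l$ in which $c_{v_1},\dots,c_{v_l}$ are strictly lower than $c_o$ and the other neighbors are strictly higher. For an internal node $\nu$ put

$$X_l(\nu)=\Omega_{1l}(\nu')\cap\Omega_{l+1,4}(\nu''),$$

and for a leaf put $X_l(\nu)=\Omega_{14}(\nu)$. These are subsets of $\Omega$. By Lemma 3.7, applied for $e^l$ and $-e^l$, they are piecewise elementary for $e^l$ and have total size $\tilde O(n)$. We now trim them to control their overlaps.

Let $\theta_1<\dots<\theta_M$ be the finite endpoints of the intervals $I_1^b$, together with the abscissas on axis 1 of the corners of $A_{v_1}$. Put $\theta_0=-\infty$, and $q_r=y_1(\theta_r)$ when this point exists.

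If $x\in W_o$ is far from some point of $A_{v_1}$, let $\tau(x)$ be the least abscissa of such a point. It exists by compactness, and $\tau(x)\le\theta_M$. By (C) and (1), $\tau(x)\le\theta_r$ holds exactly when $x$ is far from one of $q_1,\dots,q_r$. Hence

$$C_r=\{x:\theta_{r-1}<\tau(x)\le\theta_r\}$$

is the set of points of $W_o$ that are far from $q_r$ and from no earlier $q_j$. Put $I(\nu)=\bigcup_{b\in\nu}I_1^b$, and let $Z(\nu)$ be the union of those $C_r$ for which $(\theta_{r-1},\theta_r]$ meets $I(\nu)$. We claim that

$$\Omega=\bigcup_{l,\nu}\big(X_l(\nu)\cap Z(\nu)\big).\tag{3}$$

Indeed, in a chain for $x$ we may decrease $t_1$ to $\tau(x)$. Let $\nu$ be the lowest node containing all the blocks of the new chain. Then $x\in X_l(\nu)$ for some $l$. Also $\tau(x)\in I(\nu)$, so $x\in Z(\nu)$.

At a fixed depth, list the nodes with $I(\nu)\ne\emptyset$ from left to right. An interval $(\theta_{r-1},\theta_r]$ meets $I(\nu)$ for at most two of them, and these are consecutive. So the sets $Z(\nu)$ in odd positions are pairwise disjoint, and so are those in even positions.

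It remains to describe the sets $Z(\nu)$ in the coordinates of $e^l$. Write $\gamma_r=\gamma_{q_r}$, ignoring the indices for which $q_r$ does not exist. Over the projection of $W_o$, let

$$J_r=\{t:\gamma_r(t)<\gamma_j(t)\text{ for all }j<r\}.$$

This is an interval, since each $\gamma_r-\gamma_j$ is monotone. To find it, split $\{1,\dots,r-1\}$ into $O(\log n)$ dyadic ranges, and use the precomputed lower envelope $g$ of each range. As $t$ increases, the centers of the arcs of $g$ move to the left. Hence $\gamma_r-g$ is first nonincreasing and then nondecreasing, and binary search finds where it is negative. All the $J_r$ are found simultaneously.

Call $r$ *active* at $t$ if $t\in J_r$. The column of $C_r$ at $t$ is empty unless $r$ is active. If $r$ is active, the column is given within $W_o$ by $\gamma_r(t)\le h<\gamma_j(t)$, where $j$ is the preceding active index. (If there is none, the upper bound is omitted.)

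Sort the endpoints of the intervals $J_r$ and sweep the axis. The sweep requires no further tests. Each insertion or deletion of an active index changes the predecessor of at most one other index. So the sets $C_r$ consist of $O(M)$ elementary pieces in all.

The set $Z(\nu)$ is a union of consecutive sets $C_r$. Its column is therefore determined by the pieces of the first and last active indices in that range, and its size is at most linear in the number of pieces of these $C_r$. At each depth the sets $Z(\nu)$ thus have total size $\tilde O(n)$, and are obtained by sweeping.

After merging each $X_l(\nu)$ with $Z(\nu)$, every choice of $l$, depth and parity gives $\tilde O(n)$ pairwise disjoint elementary sets. By (3), it suffices to test each of these $O(\log n)$ families against $A_o$ by Lemma 2.2. This completes the proof of Proposition 3.1.

The test also produces locations. Each piece of $\Omega$ records at most four leaf sets whose intersection contains it, and these give a chain. Lemma 3.5 converts the chain into positions. The deleted vertices are then restored in reverse order.

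Combining Section 3.1, Lemma 2.3(a) and the parametric search of Section 1.3, we obtain our main result.

**Theorem 3.8.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $S$ be a convex polygon with $O(n)$ vertices, let $k\le5$, and let all separations lie in $[1,1+\varepsilon_0]$. Then, for arbitrary nonnegative demand weights, the Euclidean $k$-obnoxious facility problem can be solved exactly in deterministic $n\log^{O(1)}n$ time.*

Parts (b) and (c) of Lemma 2.3, with all separations equal to 1, give the following in the same way.

**Corollary 3.9.** *For $k\le5$, each of the following can be found in deterministic $n\log^{O(1)}n$ time:*

(a) *$k$ points of a given planar $n$-point set that maximize the smallest mutual Euclidean distance;*

(b) *$k$ largest equal discs with disjoint interiors in a given polygon with $n$ vertices, possibly with holes.*

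## 4. Hardness of the Euclidean case when $k\ge6$

Let $B_1,B_3,B_5$ be a 3SUM instance whose integers have absolute value at most $U$, where $U\ge1$. Put $B_2=B_1$, $B_4=B_3$ and $B_6=B_7=B_5$. The construction uses arithmetic operations and square roots. Given $\varepsilon>0$, let

$$\sigma=\min\Big\{\frac\varepsilon2,\frac1{20U}\Big\},\qquad \eta=\frac{\sigma}{100U^2},\qquad \kappa=\sqrt{1-\sigma^2},$$

$$\mu=\frac12+\sigma,\qquad \lambda=\sqrt{1-\mu^2},\qquad \varphi=\frac{1+\sigma}\kappa .$$

Suppose first that $k$ is 6 or 7. For $j=1,\dots,k$, *cluster* $j$ consists of the collinear *sites* $z_j+\eta\beta f_j$, $\beta\in B_j$, where:

| $j$ | $z_j$ | $f_j$ |
|---|---|---|
| 1 | $(0,-1/2)$ | $(0,1)$ |
| 2 | $(0,1/2)$ | $(0,1)$ |
| 3 | $(1,-1/2)$ | $\sigma(1/\kappa,1)$ |
| 4 | $(1,1/2)$ | $\sigma(-1/\kappa,1)$ |
| 5 | $(-\kappa,-\mu)$ | $\sigma(-\varphi,1)$ |
| 6 | $(-\kappa,\mu)$ | $\sigma(\varphi,1)$ |
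| 7 | $(-\kappa-\lambda,0)$ | $\sigma(0,1+\lambda\varphi/\mu)$ |

The first two clusters are given some play. Put $\omega_1=\omega_2=2\sigma U\eta\le\eta/10$, and $\omega_j=0$ for $j\ge3$. Let $S=[-3,3]^2$.

**Lemma 4.1.** *In $O(n\log n)$ time one can construct $O(n)$ weighted demand points with the following properties. The set $S(1)$ contains the segment of half-length $\omega_j$ centered at each site of cluster $j$ and perpendicular to $f_j$. Conversely, every point of $S(1)$ differs from a site of some cluster $j$ by at most $\omega_j$, both along $f_j$ and across it.*

**Proof.** A weighted demand point removes an arbitrary open disc from $S(1)$. For cluster $j$, use orthonormal coordinates with origin $z_j$ and first axis along $f_j$, and add dummy sites at $\pm1/20$.

For consecutive sites $p<p'$, remove three open discs. One has diameter $[p,p']\times\{0\}$. The other two are circumscribed about $[p,p']\times[\omega_j,1/10]$ and its mirror image in the first axis. These discs meet the strip of half-width $\omega_j$ about the axis only over $(p,p')$, so they miss the required segments. They cover $[p,p']\times[-1/20,1/20]$, except for points within $\omega_j$ of $(p,0)$ or $(p',0)$ in both coordinates. They lie within $1/5$ of $z_j$, so they do not affect other clusters.

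Finally, cover $S$ by $O(1)$ open discs of radius $1/100$, and remove those that stay at least $1/100$ away from every $z_j$. They cover all points of $S$ at distance at least $4/100$ from every $z_j$, including the neighborhoods of the dummy sites. They miss the required segments, which lie within $2\eta U\le10^{-3}$ of the points $z_j$. □

The six pairs $12,13,24,34,15,26$ of points $z_j$ are at distance 1, and so are $57$ and $67$. The pair $56$ is at distance $1+2\sigma$. All other distances exceed $1.4$.

For $k=7$ we set all separations to 1. For $k=6$ we give the first six pairs separation 1, and all other pairs separation $1+2\sigma$. We claim that $L=1$ is feasible exactly when the 3SUM instance has a solution.

In a feasible placement each cluster holds exactly one facility. For $k=6$, the six pairs of clusters at distance less than $1+2\sigma$ must hold the six pairs of facilities with separation 1. So in both cases we may assume that facility $j$ is in cluster $j$. Write its position as $z_j+\eta\Delta_j$, where $|\Delta_j|\le2U$. By Lemma 4.1 there are $\beta_j\in B_j$ such that

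$$\Delta_j=(\xi_j,\rho_j),\quad|\rho_j-\beta_j|\le\tfrac1{10}\quad(j=1,2),\qquad\Delta_j=\beta_jf_j\quad(j\ge3).$$

Call a pair $ij$ *tight* if $d(z_i,z_j)=a_{i,j}$. Every other pair has slack at least $2\sigma>4\eta U$, and is always far. For a tight pair, let $g_{ij}$ be the component of $\Delta_i-\Delta_j$ in the direction of $z_i-z_j$. The squared distance between the two facilities is

$$a_{i,j}^2+2\eta\,a_{i,j}\,g_{ij}+\eta^2|\Delta_i-\Delta_j|^2.$$

Thus the pair is far if $g_{ij}\ge0$, and only if $g_{ij}\ge-8\eta U^2>-\sigma/10$. Direct computation gives

$$g_{12}=\rho_2-\rho_1,\qquad g_{34}=\sigma(\beta_4-\beta_3),$$

$$\kappa g_{13}=\sigma\beta_3-\kappa\xi_1,\qquad g_{15}=\kappa\xi_1+\sigma\rho_1+\sigma\beta_5,$$

$$\kappa g_{24}=-\sigma\beta_4-\kappa\xi_2,\qquad g_{26}=\kappa\xi_2-\sigma\rho_2-\sigma\beta_6.$$

For $k=6$ we also have $g_{56}=\sigma(\beta_6-\beta_5)$. For $k=7$ we have

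$$g_{57}=\sigma(\lambda\varphi+\mu)(\beta_7-\beta_5),\qquad g_{67}=\sigma(\lambda\varphi+\mu)(\beta_6-\beta_7),$$

where $\lambda\varphi+\mu\ge1$.

Suppose that the placement is feasible. Since the $\beta_j$ are integers, we get $\beta_1\le\beta_2$, $\beta_3\le\beta_4$ and $\beta_5\le\beta_6$. Adding $\kappa g_{13}$ and $g_{15}$ gives $\beta_1+\beta_3+\beta_5\ge-3/10$. Adding $\kappa g_{24}$ and $g_{26}$ gives $\beta_2+\beta_4+\beta_6\le3/10$. By integrality,

$$0\le\beta_1+\beta_3+\beta_5\le\beta_2+\beta_4+\beta_6\le0,$$

so the 3SUM instance has a solution.

Conversely, suppose that $\beta_1+\beta_3+\beta_5=0$. Put $\rho_1=\rho_2=\beta_1$, $\beta_4=\beta_3$, $\beta_6=\beta_7=\beta_5$ and $\xi_1=-\xi_2=\sigma\beta_3/\kappa$. Since $|\xi_j|\le2\sigma U$, all the positions are in $S(1)$. Every $g_{ij}$ vanishes, so the placement is feasible.

For $k>7$, enlarge the square and add $k-7$ one-site clusters, each at distance at least 2 from all other clusters.

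**Theorem 4.2.** *On a real RAM with square roots, 3SUM reduces in $O(n\log n)$ time to deciding whether $L^*\ge1$ in the Euclidean $k$-obnoxious facility problem, with $S$ a square and $O(n)$ weighted demand points, in each of the following cases:*

(a) *$k=6$, and all separations lie in $[1,1+\varepsilon]$, for any prescribed $\varepsilon>0$;*

(b) *$k\ge7$ is fixed, and all separations are equal to 1.*

## 5. The rectilinear case with three facilities

After a rotation and a scaling, the distance is $L_\infty$ and $Q(1)$ is the complement of a union of open squares. We use the following facts from [14, Sections 2 and 4].

- The boundary of $Q(1)$ has $O(n)$ edges, some possibly degenerate.
- Every extreme point of the convex hull of $S(1)$ is a vertex of $S$ lying in $Q(1)$, or the first or last point of $S$ on one of these edges. For each edge, the latter points are found in $O(\log n)$ time with a data structure that does not depend on $L$.
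- If $S$ is convex, the boundary of $S(1)$ consists of $O(n)$ segments and points, whose endpoints are found by simultaneous binary searches.

Once the coordinates of the sides of the squares and of the vertices of $S$ are sorted, a sweep finds the edges of $Q(1)$ and the vertices of $S$ in $Q(1)$ without further tests. So a fast procedure finds the extreme coordinates of $S(1)$. The same holds for the intersection of $S(1)$ with a closed vertical strip or halfplane, since this amounts to adding at most two large squares.

In a solution, each of the three pairs is separated horizontally or vertically, so two pairs are separated along the same axis. By trying all labelings and symmetries, we may assume that the pairs $13$ and $23$ are separated horizontally. Write $x_j=(\xi_j,\zeta_j)$. Up to symmetry there are three cases.

*Case 1:* $\xi_3\ge\xi_1+a_{1,3}$ and $\xi_3\ge\xi_2+a_{2,3}$. We may take $x_3$ to be a rightmost point of $S(1)$. Then each of $x_1,x_2$ ranges over the intersection of $S(1)$ with a halfplane. The largest distance between these two sets is determined by their extreme coordinates.

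*Case 2:* $\xi_1+a_{1,3}\le\xi_3\le\xi_2-a_{2,3}$ and $\xi_2-\xi_1\ge a_{1,2}$. We may take $x_1$ leftmost and $x_2$ rightmost. It remains to check their distance and to test whether $S(1)$ meets a vertical strip.

*Case 3:* $\xi_1+a_{1,3}\le\xi_3\le\xi_2-a_{2,3}$ and $\xi_2-\xi_1<a_{1,2}\le\zeta_2-\zeta_1$. This implies $a_{1,2}>a_{1,3}+a_{2,3}$, so it cannot occur under the triangle inequality. Suppose instead that $S$ is convex. Define

$$f(\xi)=\max\{\zeta:(\xi',\zeta)\in S(1),\ \xi'\ge\xi+a_{2,3}\},$$

$$g(\xi)=\min\{\zeta:(\xi',\zeta)\in S(1),\ \xi'\le\xi-a_{1,3}\}.$$

These are envelopes of $O(n)$ elementary functions, one for each boundary segment or isolated point of $S(1)$, and are computed as in Lemma 2.1. The projection of $S(1)$ on the horizontal axis is a union of $O(n)$ intervals. A merge decides whether $f(\xi)-g(\xi)\ge a_{1,2}$ at some point $\xi$ of this projection.

Each case has a fast test, and Section 1.3 applies.

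**Theorem 5.1.** *Let $S$ be a compact polygonal set with $O(n)$ vertices. Suppose that $S$ is convex, or that the three separations satisfy the triangle inequality. Then the weighted rectilinear 3-obnoxious facility problem can be solved exactly in deterministic $n\log^{O(1)}n$ time.*

## 6. Final comments

For equal separations and convex $S$, Theorems 3.8 and 4.2 leave only $k=6$ undecided. The half wheel has one flat vertex, and six points can have two or three. Examples are the $2\times3$ square grid and the triangular arrangement with side 2. The reduction of Section 4 bends the grid slightly, and for this it needs either a longer edge or a seventh facility.

That reduction lets two facilities move continuously, so it does not apply to $k$-dispersion. The discrete problem may remain near-linear for somewhat larger $k$.

Convexity of $S$ enters Theorem 3.8 only through Lemma 2.3(a). For a general polygon, $S(L)$ can have quadratic complexity, and we do not know whether three Euclidean facilities can then be located in near-linear time.

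We have not estimated $\varepsilon_0$, which comes from a compactness argument, or the powers of the logarithm. For practical use it would be worthwhile to derive a direct algorithm for three facilities from Lemma 3.4.
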